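# A Short Convergence Proof for Decentralized Katyusha with Sampled Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized method KNOT minimizes a strongly convex average of $m$ smooth convex functions with $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$ local gradient calls and $\tilde{\mathcal O}(\sqrt{\kappa/\alpha}\log(1/\epsilon))$ communication rounds. Its original analysis passes through fifteen lemmas and a six-dimensional linear system for the consensus errors. We give a short, self-contained proof of its main theorem for the same algorithm, parameters and rate. The proof has one descent inequality and a one-step induction, in which each update is handled by a single scalar inequality. It requires less accurate gossip and gives a smaller bound on the consensus error.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$

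where $f$ is $\mu$-strongly convex and each $f_i$ is convex and $L$-smooth. Only agent $i$ has access to $f_i$, and messages travel along the edges of a connected graph. Let $\kappa=L/\mu$, and let $\alpha$ be the spectral gap of the gossip matrix.

Scaman et al. [13] proved a communication lower bound of order $\sqrt{\kappa/\alpha}\log(1/\epsilon)$. For strongly convex local functions, Kovalev et al. [5] and Li and Lin [6] attain it with methods in which every agent evaluates a gradient at every iteration. KNOT [2] saves computation by sampling the agents. It combines loopless Katyusha [1, 4, 11] with gradient tracking and repeated gossip, a pairing used earlier by Ye et al. [16, 17]. Liu et al. [8] study a related method for local finite sums, with different batch sizes at different agents.

The only proof of the KNOT theorem that we know is the one in [2]. It bounds the increments of the gradient estimators by function values and collects six squared consensus errors in a matrix recursion. It then unrolls this recursion against the whole history of a Lyapunov function. Since the averages of the iterates almost follow a centralized method, one may ask:

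*Can the full theorem be proved without analyzing a linear system for the consensus errors?*

We show that it can. We compare every variable with one deterministic, geometrically decreasing radius, in the root-mean-square norm. The consensus analysis then needs little more than Lipschitz continuity and the triangle inequality. Table 1 compares the two arguments.

**Table 1:** Structure of the two proofs.

| Part | Proof in [2] | This paper |
|---|---|---|
| Mean iterates | Lemma 1, through Lemmas 3–8 | Lemma 1, proved directly |
| Consensus errors | Lemma 2, through Lemmas 9–15; two $6\times6$ matrices and a forcing term involving $V^t$ and $V^{t+1}$ | Lemma 2; one scalar inequality per update |
| Combining the two | Unrolled recursion, summed over all earlier iterations | One step from $t$ to $t+1$ |

Several ingredients come from earlier work. Apart from one added term, our descent inequality is the loopless Katyusha computation of [4, 11], arranged around a linearization as in Tseng [15]. Viewing disagreement as a gradient error goes back at least to Jakovetić et al. [3]. The closest argument to ours is that of Rogozin et al. [12], who keep the disagreement of a deterministic method below a fixed, $\epsilon$-dependent level by induction and pay a second factor $\log(1/\epsilon)$. Comparison with a geometric sequence is in the spirit of the small-gain analysis of Nedić et al. [9].

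**Paper Organization** Section 2 gives the setting. Section 3 recalls KNOT and states the results. Section 4 derives the exact statement of [2], and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

A bold letter $\mathbf h\in\mathbb R^{m\times d}$ denotes a matrix with rows $h_i$ and mean row $\bar h$. The matrix $\nabla F(\mathbf h)$ has rows $\nabla f_i(h_i)$. The norm $\|\cdot\|$ is Euclidean or Frobenius. For a random vector $h$ and a random matrix $\mathbf h$, put

$$|h|^2=\mathbb E\|h\|^2,\qquad |\mathbf h|^2=\frac1m\mathbb E\|\mathbf h\|^2,\qquad |\mathbf h|_\perp=|\mathbf h-\mathbf 1\bar h|.$$

All three quantities satisfy the triangle inequality, and $|\mathbf h|^2=|\bar h|^2+|\mathbf h|_\perp^2$.

The assumptions are those of [2] and hold throughout.

**Assumption 1.** *For all $i,x,y$, we have $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2$.*

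**Assumption 2.** *Every $f_i$ is convex.*

**Assumption 3.** *The average $f$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is denoted by $x^*$.*

**Assumption 4.** *The gossip matrix $W$ is symmetric and supported on the network, with $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.*

We use one external result [10, Theorem 2.1.5]. Under Assumptions 1 and 2, $\nabla f_i$ is $L$-Lipschitz and

$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le 2L\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big).\tag{2.1}$$

The same holds for $f$.

Let $\lambda_2=1-\alpha$ be the second largest eigenvalue of $W$. The agents communicate by accelerated gossip [7].

> **Algorithm 1** $\texttt{AccGossip}(\mathbf h,K)$
>
> Set $\mathbf h^{-1}=\mathbf h^0=\mathbf h$ and $\beta=\big(1-\sqrt{1-\lambda_2^2}\big)\big/\big(1+\sqrt{1-\lambda_2^2}\big)$.
>
> Iterate $\mathbf h^{k+1}=(1+\beta)W\mathbf h^k-\beta\mathbf h^{k-1}$, and return $\mathbf h^K$.

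The output is linear in $\mathbf h$, and we denote it by $M\mathbf h$. Estimates of the following kind are standard [14, 16]. We prove this version in order to keep the value of $K$ used in [2].

**Proposition 1.** *Let $0<\rho\le1/500$ and $K\ge\log(1/\rho)/\sqrt\alpha$. Then $M\mathbf h$ has mean $\bar h$, and $\|M\mathbf h-\mathbf 1\bar h\|\le\rho\|\mathbf h-\mathbf 1\bar h\|$.*

## 3 The Algorithm and Main Results

We first explain the idea of the proof, then recall the method and state its guarantees.

### 3.1 Motivation

Suppose that the iterates lie within distance about $R$ of $x^*$. Lipschitz continuity bounds the gradient differences fed to the trackers by a multiple of $R$. Each gossip call then gains a factor $\rho$. The iterates therefore disagree by $\mathcal O(\rho R)$. The points at which gradients are evaluated are gossiped once more, so they disagree by $\mathcal O(\rho^2R)$.

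The resulting gradient error is small enough to be absorbed by one percent of the centralized decrease. Hence $R$ shrinks, and the argument repeats.

### 3.2 The Algorithm

The parameters of [2] are $\sigma=\mu/L$ and

$$p=\max\Big\{\frac1{\sqrt m},\frac1{\sqrt\kappa}\Big\},\quad q=\min\Big\{\frac1{\sqrt m},\frac{\sqrt\kappa}m\Big\},\quad \theta_2=\frac1{2mq},\quad \theta_1=\min\Big\{\sqrt{\frac{mq}{\kappa p}},1\Big\}\theta_2,\quad \eta=\frac1{13\theta_1}.$$

Write $a=\eta\sigma$ and $\theta_3=1-\theta_1-\theta_2$. Since $mq=1/p=\min\{\sqrt m,\sqrt\kappa\}$, we have

$$\theta_1=\frac1{2\sqrt\kappa}\le\theta_2=\frac p2\le\frac12,\qquad \theta_3\ge0,\qquad a=\frac{4\theta_1}{13}\le\frac2{13}.\tag{3.1}$$

> **Algorithm 2** KNOT [2], in matrix form
>
> Set $\mathbf y^0=\mathbf z^0=\mathbf w^0=\mathbf 1\bar w^0$, $\ \mathbf s^{-1}=\mathbf v^{-1}=\mathbf 0$ and $\mathbf g^0=\mathbf u^0=\nabla F(\mathbf w^0)$.
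>
> For $t=0,\dots,T$, draw independent $\xi_i^t\sim\mathrm{Bernoulli}(q)$ and $\zeta^{t+1}\sim\mathrm{Bernoulli}(p)$. With $\Xi^t=\operatorname{diag}(\xi_i^t/q)$, compute
>
> $$\begin{aligned}
> \mathbf x^t&=M(\theta_1\mathbf z^t+\theta_2\mathbf w^t+\theta_3\mathbf y^t),\\
> \mathbf v^t&=\mathbf u^t+\Xi^t\big(\nabla F(\mathbf x^t)-\nabla F(\mathbf w^t)\big),\\
> \mathbf s^t&=M(\mathbf s^{t-1}-\mathbf v^{t-1}+\mathbf v^t),\\
> \mathbf z^{t+1}&=M\big(a\mathbf x^t+\mathbf z^t-\tfrac\eta L\mathbf s^t\big)/(1+a),\\
> \mathbf y^{t+1}&=M\big(\mathbf x^t+\theta_1(\mathbf z^{t+1}-\mathbf z^t)\big),\\
> (\mathbf w^{t+1},\mathbf g^{t+1})&=\begin{cases}(M\mathbf y^t,\nabla F(M\mathbf y^t))&\text{if }\zeta^{t+1}=1,\\ (M\mathbf w^t,\mathbf g^t)&\text{if }\zeta^{t+1}=0,\end{cases}\\
> \mathbf u^{t+1}&=M(\mathbf u^t+\mathbf g^{t+1}-\mathbf g^t).
> \end{aligned}$$
>
> Return $\mathbf x^{\rm out}=\texttt{AccGossip}(\mathbf x^T,K_{\rm out})$.

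Gossip preserves means, so induction gives $\bar s^t=\bar v^t$ and $\bar u^t=\bar g^t$.

The snapshot $\mathbf w^t$ is gossiped even when $\mathbf g^t$ is not refreshed. We therefore record its value at the last refresh. Let $\hat{\mathbf w}^0=\mathbf w^0$, and let $\hat{\mathbf w}^{t+1}$ equal $M\mathbf y^t$ if $\zeta^{t+1}=1$ and $\hat{\mathbf w}^t$ otherwise. Then $\mathbf g^t=\nabla F(\hat{\mathbf w}^t)$, and $\mathbf w^t=M^j\hat{\mathbf w}^t$ for some random $j\ge0$. In particular, $\hat{\mathbf w}^t$ has mean $\bar w^t$.

### 3.3 Convergence Analysis

Fix $\gamma\in(2/3,1)$. The Lyapunov function of [2, 11] is $V^t=\mathcal Z^t+\mathcal Y^t+\mathcal W^t$, where

$$\mathcal Z^t=\frac{L(1+a)}{2\eta}\|\bar z^t-x^*\|^2,\qquad \mathcal Y^t=\frac{f(\bar y^t)-f(x^*)}{\theta_1},\qquad \mathcal W^t=\frac{\theta_2\,(f(\bar w^t)-f(x^*))}{p\gamma\theta_1}.$$

Define the rate and the initial error by

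$$\delta=\min\Big\{\eta\sigma,\ \frac{\theta_1+\theta_2-\theta_2/\gamma}2,\ \frac{p(1-\gamma)}2\Big\},\qquad C_0=V^0+\frac{\eta^2}{mL}\|\mathbf u^0-\mathbf 1\bar u^0\|^2.$$

In the rest of this section we assume

$$\delta>0,\qquad 0<\rho\le\frac{\theta_1\sqrt{q\delta}}{100},\qquad K=\Big\lceil\frac{\log(1/\rho)}{\sqrt\alpha}\Big\rceil.\tag{3.2}$$

Section 4 checks that the hypothesis of [2] implies (3.2). By (3.1) we have $\delta\le2/13$ and $\rho\le1/500$, so Proposition 1 applies.

**Normalization.** Replace $f_i(x)$ by $(f_i(x^*+x)-f(x^*))/L$. This translates the iterates and divides $\mathbf g,\mathbf u,\mathbf v,\mathbf s$, $V^t$ and $C_0$ by $L$. In the two lemmas and in the appendix we may thus assume

$$L=1,\qquad x^*=0,\qquad f(x^*)=0,\qquad \mu=4\theta_1^2.$$

Strong convexity and (3.1) then give

$$\mathcal Z^t\ge\tfrac{13}2\theta_1\|\bar z^t\|^2,\qquad \mathcal Y^t\ge2\theta_1\|\bar y^t\|^2,\qquad \mathcal W^t\ge\theta_1\|\bar w^t\|^2.\tag{3.3}$$

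We split the mean search direction into the gradient, the centralized sampling noise $\nu^t$, and a remainder $e^t$:

$$\bar s^t=\nabla f(\bar x^t)+\nu^t+e^t,\qquad \nu^t=\frac1m\sum_{i=1}^m\Big(\frac{\xi_i^t}q-1\Big)\big(\nabla f_i(\bar x^t)-\nabla f_i(\bar w^t)\big).\tag{3.4}$$

We also add to $V^t$ a term that vanishes at $t=0$:

$$\Phi^t=V^t+\mathcal G^t,\qquad \mathcal G^t=\frac\mu3\|\bar z^t-\bar y^t\|^2.$$

This term makes the centralized rate slightly better than $\delta$, which leaves room for $e^t$.

**Lemma 1.** *For every $t\ge0$,*

$$\mathbb E\Phi^{t+1}\le(1-1.01\,\delta)\,\mathbb E\Phi^t+|e^t|\,|\bar z^t|+\frac{|e^t|^2}{4\theta_1}.$$

Next define the radius $R_t=\sqrt{(1-\delta)^tC_0/\theta_1}$. The three levels of disagreement from Section 3.1 are

$$\begin{gathered}|\mathbf u^t|_\perp\le5R_t,\qquad |\mathbf s^{t-1}-\mathbf v^{t-1}|_\perp\le11R_t/\sqrt q,\\ |\mathbf z^t|_\perp,\ |\mathbf y^t|_\perp\le\rho R_t,\\ |\hat{\mathbf w}^t|_\perp\le2\rho^2R_t.\end{gathered}\tag{3.5}$$

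**Lemma 2.** *Suppose that $\mathbb E\Phi^t\le\theta_1R_t^2$ and that (3.5) holds at time $t$. Then (3.5) holds at time $t+1$, and*

$$|\mathbf x^t|_\perp\le\rho^2R_t,\qquad |e^t|\le5\rho^2R_t/\sqrt q.$$

Together, the two lemmas close an induction on $t$.

**Theorem 1 (main result).** *Under Assumptions 1–4 and (3.2), Algorithm 2 satisfies, for every $t\ge0$,*

$$\mathbb EV^t\le(1-\delta)^tC_0\qquad\text{and}\qquad \mathbb E\Big[\frac Lm\|\mathbf x^t-\mathbf 1\bar x^t\|^2\Big]\le\rho^3(1-\delta)^tC_0.$$

**Corollary 2.** *Let $0<\epsilon\le C_0$ and $\gamma=1-\theta_1/(4\theta_2)$. Take the largest $\rho$ allowed by (3.2), or by (4.1) below. With $T=\lceil8\sqrt\kappa\log(3C_0/\epsilon)\rceil$ and $K_{\rm out}=K$, we have $\mathbb E\max_i\big(f(x_i^{\rm out})-f(x^*)\big)\le\epsilon$. The expected number of local gradient calls and the number of communication rounds are, respectively,*

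$$\mathcal O\Big((m+\sqrt{m\kappa})\log\frac{3C_0}\epsilon\Big)\qquad\text{and}\qquad \mathcal O\Big(\sqrt{\frac\kappa\alpha}\,\log(2m\kappa)\log\frac{3C_0}\epsilon\Big).$$

## 4 Discussion of the Original Statement

We now check that Theorem 1 contains [2, Theorem 1]. That result uses the same formula for $K$, with

$$0<\rho\le\frac{q\theta_1^3}9\,\delta_0,\qquad \delta_0=\min\Big\{\frac{\eta^2\sigma^2}2,\ \frac{\theta_1+\theta_2-\theta_2/\gamma}2,\ \frac{p(1-\gamma)}2\Big\}.\tag{4.1}$$

It asserts that

$$\mathbb EV^t\le(1-\delta)^t(V^0+\|r^0\|),\qquad \mathbb E\Big[\frac Lm\|\mathbf x^t-\mathbf 1\bar x^t\|^2\Big]\le\Big(\frac8{243}+2^{-t}\Big)(1-\delta)^t(V^0+\|r^0\|).$$

Here $r^0\in\mathbb R^6$ lists the initial consensus errors, and its second entry is $\frac{\eta^2}{mL}\|\mathbf u^0-\mathbf 1\bar u^0\|^2$.

Condition (4.1) gives $0<\delta_0\le\min\{\delta,a^2/2\}$. Hence $\delta>0$ and $\delta_0\le a\sqrt{\delta/2}\le\sqrt\delta/9$. Also $q\theta_1^3/9\le\theta_1\sqrt q/36$. Therefore $\rho\le\theta_1\sqrt{q\delta}/324$, and (3.2) holds. Since $C_0\le V^0+\|r^0\|$ and $\rho^3<8/243$, both assertions follow from Theorem 1.

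Our proof also repairs three steps of the original argument.

1. **The rate.** The last step of the induction in [2] needs $1/(1+\eta\sigma)<1-\delta$. This fails when $\delta=\eta\sigma$, as happens for $\kappa=4m$ and $\gamma=11/13$. The term $\mathcal G^t$ supplies the missing decrease.
2. **The stored gradients.** Lemma 4 of [2] treats $\bar g^t$ as the mean of $\nabla F(\mathbf w^t)$, although $\mathbf w^t$ moves between refreshes. The variable $\hat{\mathbf w}^t$ accounts for this.
3. **The gossip bound.** The factor $(1-\sqrt\alpha)^K$ quoted in [2] is not valid for every $K$. One step multiplies a $\lambda_2$-eigenvector by $1-(1+\beta)\alpha$, which exceeds $1-\sqrt\alpha$ when $\alpha<1/4$. Proposition 1 shows that the prescribed $K$ is nevertheless sufficient.

## 5 Conclusion

We have proved the convergence theorem of KNOT with its stated constants, together with the resulting complexity bounds. Convexity is used for the descent of the mean iterates. The disagreement is controlled by one pass through the updates, with no matrix recursion and no sum over earlier iterations.

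## A Proof of Proposition 1

We have $M=P_K(W)$, where $P_{-1}=P_0=1$ and $P_{k+1}(\lambda)=(1+\beta)\lambda P_k(\lambda)-\beta P_{k-1}(\lambda)$. Since $P_K(1)=1$, it suffices to show that $|P_K|\le\rho$ on $[0,\lambda_2]$. If $\lambda_2=0$, then $\beta=0$ and $P_K(0)=0$.

Otherwise define $\tau>0$ by $\cosh\tau=1/\lambda_2$, so that $\beta=\mathrm e^{-2\tau}$ and $(1+\beta)\lambda_2=2\mathrm e^{-\tau}$. For $0<\phi\le\pi/2$, the recurrence has the solution

$$P_k(\lambda_2\cos\phi)=\mathrm e^{-k\tau}\Big(\cos k\phi+(\cos\phi-\mathrm e^{-\tau})\frac{\sin k\phi}{\sin\phi}\Big).$$

Now $|\cos\phi-\mathrm e^{-\tau}|\le\sin\phi+\tau$ and $|\sin K\phi|\le\min\{1,K\sin\phi\}$. Thus $|P_K|\le(2+K\tau)\mathrm e^{-K\tau}$ on $[0,\lambda_2]$, the right endpoint following by continuity.

Put $l=\log(1/\rho)\ge6$. From $\mathrm e^{\tau^2/2}\ge\cosh\tau=1/(1-\alpha)\ge\mathrm e^\alpha$ we get $K\tau\ge\sqrt2\,l$. Our bound decreases in $K\tau$, so

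$$|P_K|\le(2+\sqrt2\,l)\,\mathrm e^{-(\sqrt2-1)l}\,\rho\le\rho.$$

The last step holds because the factor multiplying $\rho$ is below $1$ at $l=6$ and decreases thereafter. $\square$

## B Proof of Lemma 1

We drop bars and time indices and mark time $t+1$ by $+$. Let $\mathbb E_t$ denote expectation over $\xi^t$ and $\zeta^{t+1}$ given the past. Put

$$\Delta=z^+-z,\qquad \ell(h)=f(x)+\langle\nabla f(x),h-x\rangle,\qquad D=f(w)-\ell(w).$$

The means satisfy

$$y^+=x+\theta_1\Delta=\theta_1z^++\theta_2w+\theta_3y,\qquad s=\mu(x-z^+)-13\theta_1\Delta.$$

**Step 1: descent.** Smoothness gives $f(y^+)\le\ell(y^+)+\frac12\theta_1^2\|\Delta\|^2$. Since $\ell$ is affine and $\ell(y)\le f(y)$,

$$\mathcal Y^+\le\ell(z^+)+p\gamma\mathcal W-\frac{\theta_2}{\theta_1}D+\theta_3\mathcal Y+\frac{\theta_1}2\|\Delta\|^2.$$

Strong convexity gives $\ell(0)\le-\frac\mu2\|x\|^2$. Using (3.4) and then expanding $\langle s,z^+\rangle$ into squares, we obtain

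$$\ell(z^+)+\langle\nu+e,z^+\rangle\le\langle s,z^+\rangle-\frac\mu2\|x\|^2=\frac{\mathcal Z}{1+a}-\mathcal Z^+-\frac\mu2\|z^+-x\|^2-\frac{13\theta_1}2\|\Delta\|^2.$$

Applying

$$\|h+h'\|^2\le\tfrac32\|h\|^2+3\|h'\|^2\tag{B.1}$$

to $z^+-y^+=(z^+-x)-\theta_1\Delta$, and using $\mu\theta_1\le1$, gives

$$\mathcal G^+\le\frac\mu2\|z^+-x\|^2+\theta_1\|\Delta\|^2.$$

Young's inequality gives

$$-\langle\nu+e,z^+\rangle\le-\langle\nu+e,z\rangle+\frac{\|\nu\|^2+\|e\|^2}{4\theta_1}+2\theta_1\|\Delta\|^2.$$

We add these four estimates and discard the remaining term $-3\theta_1\|\Delta\|^2$:

$$\mathcal Z^++\mathcal Y^++\mathcal G^+\le\frac{\mathcal Z}{1+a}+\theta_3\mathcal Y+p\gamma\mathcal W+\frac{\|\nu\|^2-4\theta_2D}{4\theta_1}-\langle\nu+e,z\rangle+\frac{\|e\|^2}{4\theta_1}.$$

**Step 2: expectation.** Given the past, the summands of $\nu$ are independent and centered. Hence $\mathbb E_t\nu=0$, and (2.1) yields

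$$\mathbb E_t\|\nu\|^2\le\frac1{m^2q}\sum_{i=1}^m\|\nabla f_i(x)-\nabla f_i(w)\|^2\le\frac{2D}{mq}=4\theta_2D.$$

Also $\mathbb E_t\mathcal W^+=(1-p)\mathcal W+(\theta_2/\gamma)\mathcal Y$. By the definition of $\delta$, both $\theta_3+\theta_2/\gamma$ and $1-p+p\gamma$ are at most $1-2\delta$. Therefore

$$\mathbb E_t\Phi^+\le\frac{\mathcal Z}{1+a}+(1-2\delta)(\mathcal Y+\mathcal W)+\mathbb E_t\Big[\frac{\|e\|^2}{4\theta_1}-\langle e,z\rangle\Big].\tag{B.2}$$

**Step 3: the rate.** Let $\delta'=1.01\,\delta$. Since $\delta\le a\le2/13$,

$$\frac{\mathcal Z}{1+a}-(1-\delta')\mathcal Z=\frac{13\theta_1}2\big(\delta'(1+a)-a\big)\|z\|^2\le1.1\,\delta\theta_1\|z\|^2.$$

By (B.1), (3.3) and $\delta\theta_1\le a\theta_1=\mu/13$, the right side is at most

$$1.65\,\delta\theta_1\|y\|^2+3.3\,\delta\theta_1\|z-y\|^2\le0.9\,\delta\mathcal Y+0.8\,\mathcal G.$$

As $0.8\le1-\delta'$, the first two terms on the right of (B.2) sum to at most $(1-\delta')\Phi$. Taking expectations and applying Cauchy–Schwarz to $\mathbb E\langle e,z\rangle$ proves the lemma. $\square$

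## C Proof of Lemma 2

Write $R=R_t$. Since $\delta\le2/13$, we have $R_{t+1}\ge0.9R$. Besides the triangle inequality, we use

$$|M\mathbf h|_\perp\le\rho|\mathbf h|_\perp,\qquad |\nabla F(\mathbf h)-\nabla F(\mathbf h')|\le|\mathbf h-\mathbf h'|,\qquad |\Xi^t\mathbf h|=|\mathbf h|/\sqrt q.$$

The last identity holds whenever $\mathbf h$ is independent of $\xi^t$.

**The gradient error.** Since $\mathbf w^t=M^j\hat{\mathbf w}^t$ and Proposition 1 holds for each outcome, we have $|\mathbf w^t|_\perp\le|\hat{\mathbf w}^t|_\perp\le2\rho^2R\le\rho R$. The matrix $\mathbf x^t$ is a gossiped convex combination of $\mathbf z^t,\mathbf w^t,\mathbf y^t$, so $|\mathbf x^t|_\perp\le\rho^2R$.

By $\bar s^t=\bar v^t$, $\bar u^t=\bar g^t$ and (3.4), the vector $e^t$ is the mean row of

$$\big(\nabla F(\hat{\mathbf w}^t)-\nabla F(\mathbf 1\bar w^t)\big)+\Xi^t\big(\nabla F(\mathbf x^t)-\nabla F(\mathbf 1\bar x^t)\big)-\Xi^t\big(\nabla F(\mathbf w^t)-\nabla F(\mathbf 1\bar w^t)\big).$$

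Hence $|e^t|\le|\hat{\mathbf w}^t|_\perp+(|\mathbf x^t|_\perp+|\mathbf w^t|_\perp)/\sqrt q\le5\rho^2R/\sqrt q$.

**The updates.** By (3.3), each of $|\bar z^t|,|\bar y^t|,|\bar w^t|$ is at most $R$, and hence so is $|\bar x^t|$. Adding the disagreements shows that $|\mathbf x^t|$, $|\mathbf w^t|$, $|\hat{\mathbf w}^t|$ and $|M\mathbf y^t|$ are at most $2R$. We now follow Algorithm 2:

$$\begin{aligned}
|\mathbf v^t|_\perp&\le|\mathbf u^t|_\perp+|\mathbf x^t-\mathbf w^t|/\sqrt q\le9R/\sqrt q,\\
|\mathbf s^t|_\perp&\le\rho\big(|\mathbf s^{t-1}-\mathbf v^{t-1}|_\perp+|\mathbf v^t|_\perp\big)\le20\rho R/\sqrt q\le\theta_1R,\\
|\mathbf s^t-\mathbf v^t|_\perp&\le9.5R/\sqrt q\le11R_{t+1}/\sqrt q,\\
|\mathbf z^{t+1}|_\perp&\le\rho\big(\rho R+\eta|\mathbf s^t|_\perp\big)\le\rho\big(\rho+\tfrac1{13}\big)R\le\rho R_{t+1},\\
|\mathbf y^{t+1}|_\perp&\le\rho\big(|\mathbf x^t|_\perp+|\mathbf z^{t+1}|_\perp+|\mathbf z^t|_\perp\big)\le3\rho^2R\le\rho R_{t+1},\\
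|\hat{\mathbf w}^{t+1}|_\perp^2&=(1-p)|\hat{\mathbf w}^t|_\perp^2+p|M\mathbf y^t|_\perp^2\le\big(1-\tfrac{3p}4\big)4\rho^4R^2\le4\rho^4R_{t+1}^2,\\
|\mathbf u^{t+1}|_\perp&\le\rho\big(|\mathbf u^t|_\perp+|M\mathbf y^t-\hat{\mathbf w}^t|\big)\le9\rho R\le5R_{t+1}.
\end{aligned}$$

The second line uses (3.2), and the sixth uses $\delta\le p/2$. The seventh holds because $\mathbf g^{t+1}-\mathbf g^t$ is either zero or $\nabla F(M\mathbf y^t)-\nabla F(\hat{\mathbf w}^t)$. The last five lines are (3.5) at time $t+1$. $\square$

## D Proof of Theorem 1

We show by induction that $\mathbb E\Phi^t\le\theta_1R_t^2$ and that (3.5) holds.

At $t=0$ we have $\Phi^0=V^0\le C_0=\theta_1R_0^2$. Also $\eta^2|\mathbf u^0|_\perp^2\le C_0$, so $|\mathbf u^0|_\perp\le13\theta_1^{3/2}R_0\le5R_0$. The other left sides in (3.5) vanish.

Suppose that both claims hold at time $t$. Lemma 2 gives (3.5) at time $t+1$ and, with (3.2), the bound $|e^t|\le\theta_1\delta R_t/100$. By (3.3), $|\bar z^t|\le R_t/2$. Lemma 1 now yields

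$$\mathbb E\Phi^{t+1}\le\Big(1-1.01\,\delta+\frac\delta{200}+\frac{\delta^2}{40000}\Big)\theta_1R_t^2\le\theta_1R_{t+1}^2,$$

which completes the induction.

Thus $\mathbb EV^t\le\mathbb E\Phi^t\le(1-\delta)^tC_0$. Finally, Lemma 2 and $\rho\le\theta_1$ give $|\mathbf x^t|_\perp^2\le\rho^4R_t^2\le\rho^3(1-\delta)^tC_0$. $\square$

## E Proof of Corollary 2

By (3.1), $\gamma\in[3/4,1)$. The first term in the definition of $\delta$ equals $4\theta_1/13$, the second is at least $\theta_1/3$, and the third equals $\theta_1/4$. Hence $\delta=1/(8\sqrt\kappa)$ and $(1-\delta)^TC_0\le\epsilon/3$.

Convexity and smoothness give

$$f(\bar x^T)\le\tfrac{\theta_1}2\|\bar z^T\|^2+\theta_2f(\bar w^T)+\theta_3f(\bar y^T)\le V^T.$$

By (2.1), $\|\nabla f\|^2\le2f$. Smoothness, Young's inequality and Proposition 1 therefore give, for every $i$,

$$f(x_i^{\rm out})\le2f(\bar x^T)+\|x_i^{\rm out}-\bar x^T\|^2\le2V^T+\rho^2\|\mathbf x^T-\mathbf 1\bar x^T\|^2.$$

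The right side does not depend on $i$. By Theorem 1 and $m\rho^5\le mq^2\le1$, its expectation is at most $(2+m\rho^5)\epsilon/3\le\epsilon$.

Initialization takes $m$ gradient calls. Each iteration takes at most $2mq+mp\le3mp$ calls in expectation, and $\sqrt\kappa\,mp=\max\{m,\sqrt{m\kappa}\}$. This gives the first complexity bound.

Each iteration makes six gossip calls. For either choice of $\rho$, the number $1/\rho$ is bounded by a polynomial in $m$ and $\kappa$, so $K=\mathcal O(\log(2m\kappa)/\sqrt\alpha)$. This gives the second bound. $\square$
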